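\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\title{Uniform FDR consistency under Gaussian dependence\\ by a geometric-mean step-up rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wei proved that the Benjamini--Hochberg procedure at level $q$ has false discovery rate (FDR) $O(q\log(1/q))$ whenever the true-null statistics are jointly Gaussian, whatever the dimension, covariance and alternatives. The proof rests on a maximal inequality for integrated exceedance counts. We obtain the theorem, with its tail bound and its constants, from the classical argument for positively dependent $p$-values. That argument cannot be applied to the ordinary rejection count. It does apply once the largest $p$-value in a candidate set is replaced by the geometric mean of the set. The same short proof covers one- and two-sided tests and prior weights, and the maximal inequality follows from it.
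\end{abstract}

\section{Introduction}\label{sec:intro}

Can the standard proof of FDR control under positive dependence say anything about Gaussian tests with arbitrary correlations? Let $\FDR_{\theta,\Sigma}(q)$ be the false discovery rate of the procedure of \citet{BH}, abbreviated BH, at level $q$ for $m$ Gaussian statistics with means $\theta$ and correlation matrix $\Sigma$. \citet{BY} bound the FDR by $q$ under positive regression dependence. This conclusion fails for general two-sided Gaussian tests \citep{Dobriban}, and the ratio of the FDR to $q$ is unbounded \citep{Lei}. Answering a question of \citet{Su}, \citet{Wei} showed that nevertheless
\begin{equation}\label{eq:question}
 \lim_{q\downarrow0}\ \sup_{m,\,\theta,\,\Sigma}\FDR_{\theta,\Sigma}(q)=0 .
\end{equation}
More precisely, the false discovery proportion reaches $x$ with probability at most $C\pi_0q/x$. Here $\pi_0$ is the fraction of true nulls, and $C$ is $e$ for two-sided tests and $2e$ otherwise. We prove this statement in full by a reduction to the argument of Benjamini and Yekutieli.

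That argument needs only one property of a rejection count: it should be stochastically larger when a given null $p$-value is smaller \citep[Lemma~3.2(ii)]{BR}. For centered Gaussian statistics, the inequality of \citet{Anderson} gives this property to every count whose sublevel sets are symmetric and convex. The BH count is the size of the largest set $S$ whose \emph{maximum} $p$-value is at most $q|S|/m$, and its sublevel sets need not be convex even for $m=2$. We replace the maximum by the \emph{geometric mean}. The count can only grow, and its sublevel sets become convex because the normal tail is log-concave. The classical bound then holds for the new count, and integrating it once gives the constant $e$.

The closest earlier work is \citet{Wei}. From it we take the idea that logarithms of $p$-values turn an absence of crossings into a symmetric convex event. Section~\ref{sec:compare} sets out what the two proofs share and which steps are no longer needed. Applying Anderson's inequality after conditioning on one coordinate goes back to \citet{Sidak}, and the passage from the false discovery proportion to the true nulls alone is due to \citet{Su}. Among related results, \citet{ShangGuo} bound the FDR in all dimensions when correlations decay, and \citet{Zhang} proves the exact two-sided Simes inequality at small levels in each fixed dimension.

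\section{A Simes inequality for geometric means}\label{sec:geometric}

Let $\bar\Phi$ be the standard normal survival function and put $p(z)=2\bar\Phi(|z|)$. We use two classical facts.
\begin{itemize}
\item[(A)] The function $\log\bar\Phi$ is concave and decreasing. Hence $\log p$ is even and concave on $\R$.
\item[(B)] (Anderson's inequality.) Let $W$ be a centered Gaussian vector in $\R^n$, let $a\in\R^n$, and let $K=-K$ be a convex Borel set. Then $\Prob(W+ya\in K)$ is a nonincreasing function of $|y|$.\footnote{Singular covariances are allowed. With $W=LG$ and $G$ standard normal, the probability is proportional to $\int\one_K(Lg+ya)e^{-\|g\|^2/2}\,dg$. This is even in $y$, and it is log-concave because marginals of log-concave functions are log-concave \citep{Prekopa}.}
\end{itemize}

\begin{theorem}[Geometric-mean Simes inequality]\label{thm:geometric}
Let $Z\in\R^n$ be centered Gaussian with unit variances and any correlation matrix, and put $Q_i=p(Z_i)$. For all $\tau_1,\ldots,\tau_n>0$, the probability that some nonempty $S\subseteq\{1,\ldots,n\}$ satisfies
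\begin{equation}\label{eq:witness}
 \sum_{i\in S}\log\frac{Q_i}{\tau_i|S|}\le0
\end{equation}
is at most $e\sum_{i=1}^n\tau_i$.
\end{theorem}

The proof treats the size of the largest such set as if it were a BH rejection count.

\begin{proof}
Let $D$ be that size, with $D=0$ if no set satisfies \eqref{eq:witness}. For $0\le k\le n$, the event $\{D\le k\}$ says that the left side of \eqref{eq:witness} is positive whenever $|S|>k$. By (A) it has the form $\{Z\in K\}$ with $K$ open, symmetric and convex. Fix $i$ and write $Z=W+Z_ia$, where $a=\E[Z_iZ]$ and the centered Gaussian vector $W$ is independent of $Z_i$. By (B), $\Prob(D\le k\mid Z_i)$ is a nondecreasing function of $Q_i$. Its running average $F_k(t)=\Prob(D\le k\mid Q_i\le t)$ is therefore nondecreasing in $t>0$.

Since $Q_i$ is uniform, the telescoping sum of Benjamini and Yekutieli gives, for every $s>0$,
\begin{equation}\label{eq:by}
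\begin{aligned}
 \E\,\frac{\one\{Q_i\le sD\}}{D\vee1}
 &=\sum_{k=1}^n\frac{\Prob(Q_i\le ks)}{k}\,\bigl[F_k(ks)-F_{k-1}(ks)\bigr]\\
 &\le s\sum_{k=1}^n\bigl[F_k((k+1)s)-F_{k-1}(ks)\bigr]\le s .
\end{aligned}
\end{equation}

When $D>0$, a set $S$ of size $D$ satisfying \eqref{eq:witness} gives
\begin{equation}\label{eq:integral}
 1\le\frac1D\sum_{i\in S}\log\frac{e\tau_iD}{Q_i}
 \le\sum_{i=1}^n\int_0^{e\tau_i}\frac{\one\{Q_i\le sD\}}{D\vee1}\,\frac{ds}{s},
\end{equation}
because the $i$th integral is the positive part of $D^{-1}\log(e\tau_iD/Q_i)$. Taking expectations and using \eqref{eq:by} under the integral yields $\Prob(D>0)\le e\sum_i\tau_i$.
\end{proof}

\subsection{The constant}\label{sec:constant}

Take $\tau_i=t/n$ for every $i$. If the test of \citet{Simes} rejects at level $t$, then for some $k$ the $k$ smallest $p$-values are all at most $kt/n$, and they satisfy \eqref{eq:witness}. The rejection probability is thus at most $et$, which is the bound in \citet[Corollary~2.2]{Wei}.

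The factor $e$ cannot be lowered in Theorem~\ref{thm:geometric}. For independent coordinates the geometric mean of $Q_1,\ldots,Q_n$ converges to $1/e$. For each $t>1/e$, the full index set then satisfies \eqref{eq:witness} with probability tending to one. The same factor is known to make the geometric mean of one fixed set of $p$-values valid under arbitrary dependence; see \citet{VW}, who credit Mattner. For Gaussian statistics, it also pays for the search over all sets.

\section{Uniform consistency of BH}\label{sec:main}

Consider $m$ hypotheses with $p$-values $P_1,\ldots,P_m$. Let $I_0$ index the true nulls and put $\pi_0=|I_0|/m$. For $i\in I_0$ the standardized statistic is $X_i=\theta_i+Z_i$, where the $Z_i$ are jointly Gaussian and centered, with unit variances and a possibly singular correlation matrix. The type of each test is fixed in advance. A two-sided null has $\theta_i=0$ and $P_i=p(X_i)$. A right-sided null has $\theta_i\le0$ and $P_i=\bar\Phi(X_i)$, and a left-sided null reduces to this case by a change of sign. As in \citet{Wei}, we also admit true nulls of variance zero, which receive $P_i=1$.

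At level $q\in(0,1)$, let $R$ be the largest $k\in\{0,\ldots,m\}$ for which at least $k$ of the $p$-values are at most $qk/m$. BH rejects the $R$ hypotheses with $P_i\le qR/m$. If $V$ of them are true nulls, then $\FDP=V/(R\vee1)$, and the FDR is its expectation.

\begin{theorem}[Wei's consistency theorem]\label{thm:main}
Let the true nulls follow this model, and let the remaining $p$-values depend on them in any way. Set $C=e$ if every true null is tested two-sided and $C=2e$ otherwise, and put $u=C\pi_0q$. Then
\begin{equation}\label{eq:tail}
 \Prob(\FDP\ge x)\le\min(1,u/x),\qquad 0<x\le1,
\end{equation}
and
\begin{equation}\label{eq:fdr}
 \FDR\le B(u),\qquad
 B(u)=\begin{cases}0,&u=0,\\ u\{1+\log(1/u)\},&0<u<1,\\ 1,&u\ge1.\end{cases}
\end{equation}
In particular \eqref{eq:question} holds, with the supremum over all dimensions, mean vectors and correlation matrices.
\end{theorem}

\begin{proof}
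A true null of variance zero is never rejected, so we delete these from $I_0$. If none remain, then $\FDP=0$. Otherwise put $Q_i=p(Z_i)$ for $i\in I_0$, and let $c_i$ be $1$ for a two-sided test and $2$ for a one-sided test. Then $Q_i\le c_iP_i$. This is an equality in the two-sided case, and in the right-sided case it follows from $\theta_i+Z_i\le|Z_i|$.

Suppose $\FDP\ge x$. The set $S$ of rejected true nulls is then nonempty, and $R\le|S|/x$. As in \citet{Su}, each $i\in S$ satisfies
\[
 Q_i\le\frac{c_iqR}{m}\le\tau_i|S|,\qquad\text{where }\tau_i=\frac{c_iq}{mx}.
\]
Every term of \eqref{eq:witness} is therefore nonpositive. Theorem~\ref{thm:geometric}, applied to $(Z_i)_{i\in I_0}$, gives
\begin{equation}\label{eq:mixed}
 \Prob(\FDP\ge x)\le\frac{eq}{mx}\sum_{i\in I_0}c_i\le\frac ux ,
\end{equation}
which proves \eqref{eq:tail}. Integrating over $x$ gives $\FDR\le\int_0^1\min(1,u/x)\,dx=B(u)$. Finally $B(u)\le B(2eq)$, and this bound tends to zero with $q$.
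\end{proof}

\subsection{Comparison with the maximal-inequality proof}\label{sec:compare}

\citet{Wei} works with the process
\[
 M(s)=\frac1{ns}\sum_{i=1}^n\Bigl(\log\frac{s}{Q_i}\Bigr)_+,\qquad 0<s\le1 .
\]
A calculation with the exponential law of $-\log Q_i$ shows that the Gaussian measures tilted by $M(s)$ are ordered on symmetric convex sets. Stopping the process at its first crossing then gives $\Prob\{\sup_sM(s)\ge h\}\le1/h$. A Simes crossing at a given rank is converted to a crossing of $M$ at a dilated scale, and the resulting Simes bound is linked to the FDP. The December 2026 revision of that paper keeps this argument.

Both proofs rely on (A) and (B), both use a truncated logarithm, and both contain a telescoping sum. Here the sum is the standard one in \eqref{eq:by}, and it involves a single integer-valued statistic. There is no process to construct or stop, no ordering of tilted measures to prove, and no conversion between ranks and scales. Beyond the classical argument, all that is needed is the convexity of $\{D\le k\}$ and the line \eqref{eq:integral}.

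Prior weights illustrate the difference. If hypothesis $i$ is rejected when $P_i\le w_iqR/m$ for fixed $w_i\ge0$ \citep{GRW}, we drop the nulls of weight zero and replace $c_i$ by $c_iw_i$ in $\tau_i$. The first inequality in \eqref{eq:mixed} then gives \citet[Theorem~S8.1]{Wei}. The original proof of that result needs a second maximal inequality, with new normalizations and a further comparison of tilts, because weighted thresholds can exceed one. No such case arises here, since \eqref{eq:by} holds for all $s>0$.

The maximal inequality itself can also be recovered. If $S=\{i:Q_i<s\}$ is nonempty and $g_S$ is the geometric mean of its $p$-values, then $\log y\le y/e$ gives
\[
 M(s)=\frac{|S|}{ns}\log\frac{s}{g_S}\le\frac{|S|}{en\,g_S}.
\]
Thus $\sup_sM(s)\ge h$ forces one of the finitely many sets $S$ to satisfy \eqref{eq:witness} with $\tau_i=1/(enh)$, an event of probability at most $1/h$. This deterministic relation is not new. \citet[Lemma~S7.1]{Wei} expresses $\max\{1,\sup_sM(s)\}$ through geometric means in order to measure the loss from smoothing. By that identity, the equal-weight case of Theorem~\ref{thm:geometric} is equivalent to the maximal inequality. Our contribution is its direct proof.

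\section{Discussion}\label{sec:discussion}

Under any Gaussian correlation, the step-up count of the two-sided null $p$-values lies below a count that has the positive dependence required by the classical theory. This accounts for uniform consistency. The factor $e$ is the cost of the enlargement, and the logarithm in \eqref{eq:fdr} enters only when the tail bound is integrated.

The argument does not settle the two questions left open by \citet{Wei}. By Section~\ref{sec:constant}, the two-sided Simes inequality with constant one cannot be reached by improving the constant in Theorem~\ref{thm:geometric}. The proof also makes no use of the law of the signals, so it does not narrow the gap between the orders $q\sqrt{\log(1/q)}$ and $q\log(1/q)$ for a fully Gaussian vector.

\section*{Disclosure of generative AI use}
This note was written by Claude, an AI model developed by Anthropic. Its proofs have not been formally verified.

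\end{document}
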